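\documentclass[12pt,a4paper,fleqn]{scrartcl}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assA}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{An Elementary Proof of the Convergence Rate for Conditional Random Coefficient Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Martin} estimates a conditional random coefficient (RC) density by a Hermite sieve whose coefficients are obtained by machine learning. The main theorem of that work bounds the integrated squared error by $O_p(\tau_K^{-2}Kn^{-2\varphi}+K^{-\alpha})$, and its proof relies on Rudelson's law of large numbers for matrices. This paper gives a short, self-contained proof. The squared length of the vector of $K$ bivariate Hermite functions is of order at most $\sqrt K$, and because of this a direct fourth-moment computation can replace Rudelson's theorem. The rest follows from Bessel's inequality and the variance of a sample mean. Two regularity conditions and the logarithms in the rate restrictions turn out to be unnecessary.
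\end{abstract}

\section{Introduction}

In the random coefficient model $Y=B_0+B_1W$, the effect of a regressor $W$ differs between individuals. The density of $B=(B_0,B_1)$ given controls $X$ describes the heterogeneity that the controls leave unexplained. \citet{Martin} estimates it with $K$ Hermite functions and shows, in his Theorem 4.1, that the integrated squared error is
\[
O_p\big(\tau_K^{-2}Kn^{-2\varphi}+K^{-\alpha}\big).
\]
Here $n^{-\varphi}$ is the rate of the machine learning (ML) steps, $K^{-\alpha}$ is the squared approximation error, and $\tau_K$ measures the smallest eigenvalue of a Gram matrix $Q$.

The difficulty is that the estimator inverts a sample version $\widehat Q$ of this ill-conditioned matrix. The original proof passes through an infeasible minimum distance approximation, bounds five error terms, and needs a separate lemma of mean value expansions. It controls $\widehat Q^{-1}-Q^{-1}$ by the law of large numbers of \citet{Rudelson}, in the form of \citet[Lemma 6.2]{BCCK}, which is derived from the noncommutative Khinchin inequality.

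The proof below rests on two observations. First, the basis vector satisfies $|q^K|^2\le 2\sqrt K$, while the original argument uses $|q^K|^2\lesssim K$. With the sharper bound, multiplying out a fourth power gives
\[
\Ex\|Q^{-1/2}\widehat QQ^{-1/2}-I_K\|^4\lesssim\Big(\frac{K}{n\tau_K}\Big)^2,
\]
and the right-hand side tends to zero by assumption. Second, if the estimator is compared directly with the $L_2$-projection of the density, then neither the minimum distance approximation nor a difference of inverses appears. Apart from elementary inequalities, the proof uses only three textbook properties of Hermite functions.

The conclusion is the original one, for the same estimator and the whole original range of $K$, $\tau_K$, $\alpha$ and $\varphi$. Two of the original hypotheses are worded loosely, and they are stated here in the sense in which the original proof uses them. Section \ref{Sec::Asymp} gives a full comparison. The results of \citet{Martin} on orthogonalized regressors and on inference are not considered.

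\paragraph{Related literature}
The closest work is \citet{Martin}, to whom the estimator and the theorem are due. The Hermite sieve for RC-densities and the link condition used below come from \citet{Breunig}, where $Q$ is known. \citet{BP} use a similar sieve for panel data and leave its large-sample theory open. I know of no other proof of the theorem.

The individual tools are not new. Normalizing the Gram matrix and working on the event that it is close to the identity is standard for series regression, see \citet{Newey}, \citet{CDL} and \citet{CC}. The last two papers control this event by exponential matrix inequalities. \citet{Tropp15} proves an inequality of Rudelson's type from first principles, using symmetrization and trace moments of logarithmic order. Lemma \ref{Lem::Fourth} needs only order four, and is the matrix form of the computation in Cantelli's strong law. The bounds in Lemma \ref{Lem::Hermite} are classical Christoffel function and Bernstein estimates, see \citet{Nevai}, and \citet{CL} use the first of them in density estimation. The contribution here is to notice that these elementary facts together suffice.

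Sections \ref{Sec::Model} and \ref{Sec::Est} recall the model and the estimator. Section \ref{Sec::Asymp} states the assumptions and the theorem, and Section \ref{Sec::Concl} sums up. The proof is in Appendix \ref{App}.

\section{Model Setup and Identification}\label{Sec::Model}

The data $(Y_i,W_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,W,X)$, where $W$ is scalar and
\[
Y=B_0+B_1W.
\]
Put $\beta(x)=\Ex[B\mid X=x]$, $A=B-\beta(X)$ and $m(x,w)=\Ex[Y\mid X=x,W=w]$. A point $x$ in the support of $X$ is fixed throughout. Write $f$ for the density of $A$ given $X=x$, so that $f_{B|X}(b|x)=f(b-\beta(x))$.

\begin{assA}\label{A::Ident}
$B$ and $W$ are independent given $X$.
\end{assA}

Under this assumption $Y-m(X,W)=A_0+A_1W$. With the Fourier transform $(\F g)(s)=\int e^{\ii s'a}g(a)\,da$, it follows that
\begin{equation}\label{Eq::CF}
\Ex\big[e^{\ii t(Y-m(X,W))}\mid X=x,W=w\big]=(\F f)(t,tw).
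\end{equation}
\citet{Martin} also assumes that $W$ has full conditional support, so that \eqref{Eq::CF} identifies $f$. The proof of the rate does not use this.

\section{Estimation of Conditional Random Coefficient Densities}\label{Sec::Est}

The Hermite functions $h_0,h_1,\dots$ are real polynomials multiplied by $e^{-z^2/2}$. They are orthonormal in $L_2(\R)$ and satisfy
\begin{equation}\label{Eq::Hermite}
-h_j''(z)+z^2h_j(z)=(2j+1)h_j(z),\qquad \F h_j=\sqrt{2\pi}\,\ii^jh_j,
\end{equation}
see \citet[Chapter 1]{Thangavelu}. Let $q^K(b)$ be the vector of the $K=K_1K_2$ products $h_j(b_0)h_l(b_1)$ with $j<K_1$ and $l<K_2$. No relation between $K_1$ and $K_2$ is required.

Let $\mu$ be the distribution of $W$, and let $\nu$ be a fixed probability measure on $\R$. With $^*$ denoting the conjugate transpose, define\footnote{The order of the factors in $Q$ is the one given by the normal equations of the minimum distance problem, as in \citet{Breunig}. \citet{Martin} derives $Q$ from that problem but prints its transpose. The two agree for symmetric $\nu$. Taking real parts of $T$, $Q$ and $\widehat Q$ amounts to symmetrizing $\nu$, so both the real and the complex form of the estimator are covered.}
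\begin{align*}
\psi(t,w)&=(\F q^K)(-t,-tw), & T(w,y)&=\int\psi(t,w)e^{\ii ty}\,d\nu(t),\\
Q&=\int\psi\psi^*\,d\nu\,d\mu, & \widehat Q&=\frac1n\sum_{i=1}^n\int(\psi\psi^*)(t,W_i)\,d\nu(t).
\end{align*}
By \eqref{Eq::CF} and Fubini's theorem,
\begin{equation}\label{Eq::Pi}
\begin{split}
\Pi&:=\int\Ex[T(W,Y-m(X,W))\mid X=x,W=w]\,d\mu(w)\\
&\phantom{:}=\int\psi(t,w)(\F f)(t,tw)\,d\nu(t)\,d\mu(w).
\end{split}
\end{equation}

\paragraph{Estimation procedure}
An ML-estimate $\widehat\beta(x)$ is computed from all observations. The sample is then split, and one half yields an estimate $\widehat m$. Define $\Pi_{dm}$ by the first line of \eqref{Eq::Pi} with $m$ replaced by $\widehat m$, which is held fixed in the expectation. The other half yields an ML-estimate $\widehat\Pi_{dm}$ of $\Pi_{dm}$. Let $\widehat\Pi$ be the average of $\widehat\Pi_{dm}$ over a fixed number $M\ge1$ of splits. The estimator is
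\begin{equation}\label{Eq::Est}
\widehat f_{B|X}(b|x)=q^K(b-\widehat\beta(x))'\,\widehat Q^{-1}\widehat\Pi .
\end{equation}
It may be defined arbitrarily when $\widehat Q$ is singular.

\section{Asymptotic Analysis}\label{Sec::Asymp}

The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ is the spectral norm of a matrix or the $L_2$-norm of a function, and $\preceq$ is the semidefinite order. The relation $\lesssim$ hides a constant that does not depend on $n$ or $K=K(n)$. Finally, $P_K$ is the $L_2$-projection onto the span of $q^K$.

\begin{assA}\label{A::Rate}
(i) $\lambda_{\min}(Q)\gtrsim\tau_K$, where $\tau_K>0$ decreases to zero.
(ii) $f\in L_2(\R^2)$, $\|f-P_Kf\|^2\lesssim K^{-\alpha}$ for some $\alpha>0$, and
\[
\int|\F(f-P_Kf)(t,tw)|^2\,d\nu(t)\,d\mu(w)\lesssim\tau_K\|f-P_Kf\|^2 .
\]
(iii) $\int|t|\,d\nu(t)<\infty$.
\end{assA}

Part (i) is printed in \citet{Martin} as $\lambda_{\min}(Q)=O(\tau_K)$. It is used there as $\|Q^{-1}\|\lesssim\tau_K^{-1}$, which is also how \citet{Breunig} states it. Part (ii) is Martin's Assumption 2 (iii), in which the norm symbols denote integrals of squares. Part (iii) weakens his second moment condition on $\nu$. His conditions on the basis hold automatically for Hermite functions. His bounds on the coordinates of $\Pi$ and on $\nabla f$ are not needed.

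\begin{assA}\label{A::ML}
(i) For each split, the three quantities
\[
|\widehat\beta(x)-\beta(x)|,\qquad \int|\widehat m(x,w)-m(x,w)|\,d\mu(w),\qquad K^{-1/2}|\widehat\Pi_{dm}-\Pi_{dm}|
\]
are $O_p(n^{-\varphi})$. (ii) $K\tau_K^{-1}=o(n)$. (iii) $\tau_K=O(n^{1-2\varphi})$.
\end{assA}

Parts (ii) and (iii) follow from the original restrictions $K\tau_K^{-1}\log K=o(n)$ and $K\tau_K\log K=o(n^{1-2\varphi})$. Part (iii) is automatic if $\varphi\le1/2$.

Part (i) says that the ML rate holds on average over $w$ and over the coordinates $k$ of $\Pi_{dm}$. \citet{Martin} words it for each $k$ and $w$, but his proof sums it over $k$ (in its term III) and integrates it over $w$ (in his Lemma A.1). Remark \ref{Rem::Reading} shows that the theorem would be false under a purely pointwise reading.

\begin{theo}[\citealp{Martin}, Theorem 4.1]\label{Thm::Rate}
If Assumptions \ref{A::Ident}--\ref{A::ML} are satisfied, then the estimator \eqref{Eq::Est} obeys
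\[
\int\big|\widehat f_{B|X}(b|x)-f_{B|X}(b|x)\big|^2\,db=O_p\Big(\tau_K^{-2}\frac{K}{n^{2\varphi}}+K^{-\alpha}\Big).
\]
\end{theo}

The following remarks are not used in the proof.

\begin{rem}
Avoiding $\widehat Q^{-1}-Q^{-1}$ also closes a gap. The original proof takes $\|\widehat Q^{-1}-Q^{-1}\|^2$ to be $O_p(K\tau_K^{-1}\log K/n)$. Rudelson's theorem gives this order for $\|Q^{-1/2}\widehat QQ^{-1/2}-I_K\|^2$. The usual passage to the inverses costs a further factor $\tau_K^{-2}$, which the stated rate restrictions do not absorb.
\end{rem}

\begin{rem}
\citet{Martin} adopts Hermite functions throughout, and his Lemma A.1 requires them. The decomposition used here also applies to any real basis with $\lambda_{\max}(\int q^Kq^{K\prime})\lesssim1$ and $\sup|\psi|^2\lesssim K$, provided that $K\tau_K^{-1}\log K=o(n)$ and $\nabla f\in L_2$. In the last step one then translates $f$ instead of $P_Kf$. In place of Lemma \ref{Lem::Fourth} one uses $\PP(\lambda_{\min}(\widehat S)\le1/2)\le Ke^{-n/(8L)}$, which holds under the hypotheses of that lemma by \citet[Theorem 1.1]{Tropp12}.
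\end{rem}

\begin{rem}\label{Rem::Reading}
Let $B\sim N(0,I_2)$, $W\sim N(0,1)$ and $X$ be independent, let $\nu$ be lognormal, and take $K_1=K_2$ and $M=1$. Then $P_Kf=f$. The matrix $Q$ is positive definite because a nonzero polynomial vanishes only on a null set. Put $\tau_K=\lambda_{\min}(Q)$, which is nonincreasing and at most $\tr(Q)/K\lesssim K^{-1/2}$ by Lemma \ref{Lem::Hermite}. Take $\alpha=4$ and $\varphi=1/4$, and let $K\to\infty$ so slowly that $K/\tau_K\lesssim\log n$. The asserted $L_2$-error is then $O_p(K^{-2})$. By Theorem \ref{Thm::Rate} it is attained when $\widehat\beta=\beta$, $\widehat m=m$ and $\widehat\Pi=\Pi$. Now make one of two changes:
\begin{enumerate}
\item[(a)] add $1$ to a uniformly chosen coordinate of $\widehat\Pi$;
\item[(b)] put $\widehat m(x,w)=m(x,w)+\mathbf 1\{0<w<1/K\}$ and $\widehat\Pi=\Pi_{dm}$.
\end{enumerate}
In both cases the ML errors at any given $k$ and $w$ are zero with probability tending to one. Yet $|\widehat\Pi-\Pi|\gtrsim1/K$. For (b), this holds because the first coordinate of $\Pi-\Pi_{dm}$ has real part
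\[
2\sqrt\pi\int_0^{1/K}\!\!\int e^{-t^2(1+w^2)}(1-\cos t)\,d\nu(t)\,d\mu(w).
\]
Since $\|\widehat Q\|\lesssim\sqrt K$, the estimator moves by at least a constant times $K^{-3/2}$ in $L_2$, and the asserted rate fails.
\end{rem}

\section{Conclusion}\label{Sec::Concl}

The convergence rate of the conditional RC-density estimator can be proved without the general theory of matrix concentration. The Hermite basis is small enough for a fourth moment to control the sample Gram matrix. It is also smooth enough to absorb the error from estimating the center of the density.

\appendix
\section{Proof of the Theorem}\label{App}

\begin{proof}[Proof of Theorem \ref{Thm::Rate}]
Write $p=P_Kf=q^{K\prime}\theta$ and $\widehat\theta=\widehat Q^{-1}\widehat\Pi$. Put $u=Q^{-1/2}\psi$ and
\[
r(t,w)=\F(f-p)(t,tw)=(\F f)(t,tw)-\psi(t,w)^*\theta .
\]
In this proof, integrals without a differential are taken with respect to $\nu\otimes\mu$. The definition of $Q$, Lemma \ref{Lem::Hermite} (i) and Assumption \ref{A::Rate} give
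\begin{equation}\label{Eq::Basic}
\int uu^*=I_K,\qquad L:=\sup|u|^2\lesssim\frac{\sqrt K}{\tau_K},\qquad \int|r|^2\lesssim\tau_KK^{-\alpha}.
\end{equation}

The matrices $S_i=\int(uu^*)(t,W_i)\,d\nu(t)$ are i.i.d.\ with mean $I_K$, and $0\preceq S_i\preceq LI_K$. Their average is $\widehat S=Q^{-1/2}\widehat QQ^{-1/2}$. By Assumption \ref{A::ML} (ii) we have $\sqrt KL/n\to0$. Lemma \ref{Lem::Fourth} and Markov's inequality therefore show that $\lambda_{\min}(\widehat S)\ge1/2$ with probability tending to one. On this event $\widehat Q$ is invertible and
\[
\widehat\theta-\theta=Q^{-1/2}\,\widehat S^{-1}\,Q^{-1/2}(\widehat\Pi-\widehat Q\theta).
\]
Hence $|\widehat\theta-\theta|^2\lesssim\tau_K^{-1}(|D_1|^2+|D_2|^2+|D_3|^2)$, where
\[
D_1=Q^{-1/2}(\widehat\Pi-\Pi),\quad D_2=Q^{-1/2}(\Pi-Q\theta),\quad D_3=Q^{-1/2}(\widehat Q-Q)\theta .
\]

\emph{The ML error $D_1$.} The map $y\mapsto T(w,y)$ is Lipschitz with constant at most $\sup|\psi|\int|t|\,d\nu(t)\lesssim\sqrt K$. So for each split, by Assumption \ref{A::ML} (i),
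\[
|\widehat\Pi_{dm}-\Pi|\lesssim|\widehat\Pi_{dm}-\Pi_{dm}|+\sqrt K\int|\widehat m-m|(x,w)\,d\mu(w)=O_p(\sqrt Kn^{-\varphi}).
\]
Averaging over the splits gives $|D_1|^2=O_p(\tau_K^{-1}Kn^{-2\varphi})$.

\emph{The bias $D_2$.} By \eqref{Eq::Pi}, $D_2=\int ur$. The coordinates of $u$ are orthonormal, so Bessel's inequality gives $|D_2|^2\le\int|r|^2$.

\emph{The sampling error $D_3$.} This is the centered average of the i.i.d.\ vectors $\int(u\,\psi^*\theta)(t,W_i)\,d\nu(t)$. As $f$ is a density, $|\F f|\le1$, and so $|\psi^*\theta|^2\le2+2|r|^2$. By Jensen's inequality and $\int|u|^2=K$,
\[
\Ex|D_3|^2\le\frac1n\int|u|^2|\psi^*\theta|^2\le\frac{2K}{n}+\frac{2L}{n}\int|r|^2 .
\]

Since $L/n\to0$, these three bounds and \eqref{Eq::Basic} yield
\begin{equation}\label{Eq::Coef}
|\widehat\theta-\theta|^2=O_p\Big(\frac{K}{\tau_K^2n^{2\varphi}}+\frac{K}{\tau_Kn}+K^{-\alpha}\Big).
\end{equation}
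The first term absorbs the second by Assumption \ref{A::ML} (iii).

Finally, insert $p(\cdot-\widehat\beta(x))$ and $p(\cdot-\beta(x))$ between the estimator and its target. Translations preserve the $L_2$-norm and $q^K$ is orthonormal, so Lemma \ref{Lem::Hermite} (ii) gives
\[
\|\widehat f_{B|X}(\cdot|x)-f_{B|X}(\cdot|x)\|\le|\widehat\theta-\theta|+2\sqrt K\,|\widehat\beta(x)-\beta(x)|\,\|p\|+\|p-f\| .
\]
Because $\|p\|\le\|f\|$, the squares of the last two terms are $O_p(Kn^{-2\varphi})$ and $O(K^{-\alpha})$. Together with \eqref{Eq::Coef} and $\tau_K\lesssim1$, this proves the theorem.
\end{proof}

\begin{lem}\label{Lem::Hermite}
(i) $\sup|q^K|^2\le2\sqrt K$ and $\sup|\psi|^2\le8\pi^2\sqrt K$.
(ii) If $p$ is in the real span of $q^K$ and $s\in\R^2$, then $\|p(\cdot-s)-p\|\le2\sqrt K\,|s|\,\|p\|$.
\end{lem}

\begin{proof}
Let $g=\sum_{j<J}c_jh_j$ with real $c_j$. Integration by parts and \eqref{Eq::Hermite} give
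\begin{equation}\label{Eq::Bernstein}
\|g'\|^2\le\int(-g''+z^2g)\,g\,dz=\sum_{j<J}(2j+1)c_j^2\le2J\|g\|^2 .
\end{equation}

(i) For every $a\in\R$,
\[
g(a)^2=\int_{-\infty}^agg'\,dz-\int_a^\infty gg'\,dz\le\|g\|\,\|g'\|\le\sqrt{2J}\,\|g\|^2 .
\]
The choice $c_j=h_j(a)$ makes $g(a)=\|g\|^2=\sum_{j<J}h_j(a)^2$, so this sum is at most $\sqrt{2J}$. Multiplying the bounds for $J=K_1$ and $J=K_2$ gives $|q^K|^2\le2\sqrt K$. By \eqref{Eq::Hermite}, $|\F q^K|=2\pi|q^K|$.

(ii) Applying \eqref{Eq::Bernstein} in each variable gives $\|\nabla p\|^2\le2(K_1+K_2)\|p\|^2\le4K\|p\|^2$. Now take $L_2$-norms in $p(b-s)-p(b)=-\int_0^1s'\nabla p(b-vs)\,dv$.
\end{proof}

\begin{lem}\label{Lem::Fourth}
Let $S_1,\dots,S_n$ be i.i.d.\ Hermitian matrices with $\Ex S_i=I_K$ and $0\preceq S_i\preceq LI_K$. Their average $\widehat S$ satisfies
\[
\Ex\|\widehat S-I_K\|^4\le K\big[(L/n)^3+3(L/n)^2\big].
\]
\end{lem}

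\begin{proof}
Put $Z_i=S_i-I_K$. The hypotheses force $L\ge1$, so $\|Z_i\|\le L$. From $S_i^2\preceq LS_i$ we get $0\preceq V:=\Ex Z_i^2\preceq LI_K$. Now
\[
n^4\,\Ex\|\widehat S-I_K\|^4\le\Ex\tr\Big[\Big(\sum_iZ_i\Big)^4\Big]=\sum_{i,j,k,l}\Ex\tr(Z_iZ_jZ_kZ_l).
\]
By independence, a term vanishes if some index occurs exactly once. Each of the $n$ terms with four equal indices is at most $L^2\tr V\le KL^3$. The remaining $3n(n-1)$ terms have the form $\Ex\tr(Z_i^2Z_j^2)$ or $\Ex\tr[(Z_iZ_j)^2]$ with $i\ne j$. Apply the Cauchy--Schwarz inequality $|\tr(C^2)|\le\tr(CC^*)$ to $C=Z_iZ_j$. It shows that both forms are at most $\Ex\tr(Z_i^2Z_j^2)=\tr(V^2)\le KL^2$. The sum is therefore at most $nKL^3+3n^2KL^2$.
\end{proof}

\end{document}
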